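# The Cost of Not Knowing the Relationship: Sharp Robust-Equitability Bounds for One-Dimensional Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust copula dependence (RCD) of Ding, Dy, Li and Chang (2017) equals $p$ when a proportion $p$ of deterministic signal is mixed with the independence copula, whatever the shape of the signal. We ask how far a statistic can share this property in the bivariate mixture model. The benchmark is an oracle that knows which observations are signal. We consider signals that occupy at most $\ell 2^j$ dyadic squares of side $2^{-j}$ for every $j$. These include piecewise monotone relationships and all copulas that avoid a permutation pattern. For $1\le\ell\le\sqrt{\log n}$, we prove that the minimax expected distance to the oracle has exact order $\ell/\sqrt{n\log n}$. One rank statistic attains this order without knowing $\ell$. The lower bound uses fractal signals and holds even with known margins. It follows that, for $p<1$, an estimator whose root-$n$ limit law is independent of the signal's shape exists if and only if $\ell=o(\sqrt{\log n})$. In that range our statistic has the oracle limit $N(0,p(1-p))$.

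**Keywords:** equitability, copula, feature ranking, minimax lower bound, permutation pattern

## 1. Introduction

A filter method ranks features by their estimated dependence on the response. If the estimate favors some functional forms, the ranking reflects form as well as strength. Reshef et al. (2011) introduced equitability to exclude such preferences. It was later formalized for population quantities by Kinney and Atwal (2014) and for statistics by Reshef et al. (2015).

Ding et al. (2017) proposed a version for mixture noise. A measure is *robust-equitable* if it takes the value $p$ on every copula
$$C_{p,S}=pS+(1-p)\Pi, \tag{1}$$
where $S$ is a singular copula and $\Pi$ is the independence copula. They showed that RCD, the total variation distance to $\Pi$, has this property. They also gave estimators with bivariate risk $O(n^{-1/4})$ over a class of copulas with densities. That class contains no mixture (1) with $p>0$, so their results leave open how equitable an *estimate* can be in the model that defines the concept.

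An oracle that knows which observations come from $S$ would report their proportion. Its error is binomial and does not depend on $S$. To match it to first order, a statistic must count the signal points with error $o(\sqrt n)$. For curves in the plane this is a borderline requirement, because pure noise contains spurious curves with that many points. Among $n$ uniform points, about $2\sqrt n$ lie on an increasing curve (Logan and Shepp, 1977; Vershik and Kerov, 1977), and order $\sqrt n$ lie on a curve of bounded length (Arias-Castro et al., 2005).

Earlier work gets below $\sqrt n$ by using more structure. Arias-Castro et al. (2006) detect order $n^{1/(1+\alpha)}$ points on a curve of Hölder smoothness $\alpha\in(1,2]$. Arias-Castro et al. (2020) use ranks to detect a sparse component near the diagonal. The coverage correlation of Yang et al. (2025) is designed for general singular dependence, but it estimates a different divergence. We know of no earlier estimator of $p$ that matches the oracle uniformly over the signal classes considered here.

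This paper makes three contributions, all for model (1) with a signal of *length at most $\ell$* (Definition 2).

1. For $1\le\ell\le\sqrt{\log n}$, every estimator has worst-case distance at least of order $\ell/\sqrt{n\log n}$ from the oracle.
2. One rank statistic attains this order. In particular, it detects signals with far fewer points than the spurious curves in the noise.
3. For $p<1$, a root-$n$ limit law free of the signal's shape is possible exactly when $\ell=o(\sqrt{\log n})$.

Several ingredients come from elsewhere. The lower bound uses the second moment method (Ingster and Suslina, 2003). Its recursion is that of the marginal directed polymer on a hierarchical lattice (Cook and Derrida, 1989; Lacoin and Moreno, 2010; Alberts et al., 2017). Polymers were connected with detection problems by Arias-Castro et al. (2008). Our estimator averages over fractal percolation (Mandelbrot, 1974) and uses cross-fitting (Schick, 1986). The main new step is Lemma 8, which shows that this one average responds to *every* sufficiently heavy one-dimensional configuration, however unevenly its points are spread.

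Section 2 defines equitability for a statistic and introduces the signal classes. Section 3 gives the two bounds. Section 4 derives their consequences for equitability and feature ranking, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Robust Equitability of a Statistic

### 2.1 The Oracle and First-Order Equitability

We observe independent pairs $(X_i,Y_i)$, $i\le n$, with common continuous margins and copula (1). Copulas are treated as probability measures on $[0,1]^2$, and $(U_i,V_i)$ denotes observation $i$ on the copula scale. Each observation has a hidden label $\xi_i\sim\mathrm{Bernoulli}(p)$. It is drawn from $S$ if $\xi_i=1$ and from $\Pi$ otherwise.

The oracle reports $\bar\xi=n^{-1}\sum_i\xi_i$. If $S$ and the margins were known, the labels could be read from the data, and $\bar\xi$ would be the efficient estimator of $\mathrm{RCD}=p$. For a class $\mathcal S$ of singular copulas, we measure the cost of not knowing the relationship by
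$$\mathcal E_n(\mathcal S)=\inf_T\ \sup_{p\in[0,1],\,S\in\mathcal S}E|T-\bar\xi|.$$
Here $T$ may be any function of the $(U_i,V_i)$. Our upper bound will use only their ranks.

**Definition 1** *Estimators $T_n$ are first-order equitable at $p$ over classes $\mathcal S_n$ if there is a probability law $G$ on $\mathbb R$ such that $\sqrt n\,(T_n-p_n)$ converges in distribution to $G$ under $C_{p_n,S_n}$, for all $p_n\to p$ and all $S_n\in\mathcal S_n$.*

### 2.2 One-Dimensional Signals

**Definition 2** *For $\ell\ge1$, a copula $S$ has length at most $\ell$ if, for every $j\ge0$, at most $\ell2^j$ dyadic squares of side $2^{-j}$ have positive $S$-mass. The class of these copulas is $\mathfrak S_\ell$.*

Every member of $\mathfrak S_\ell$ is singular. The uniform distribution $\Delta$ on the diagonal belongs to $\mathfrak S_1$.

Bounded length also follows from purely ordinal assumptions. Any $k$ points with distinct coordinates determine a permutation, obtained by reading their vertical ranks from left to right. For a permutation $\sigma$ of length $k\ge2$, let $\mathrm{Av}(\sigma)$ be the class of copulas from which $k$ independent draws form $\sigma$ with probability zero. Garbe et al. (2024) study the structure of these copulas.

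**Lemma 1** *(a) A copula carried by $r$ monotone curves belongs to $\mathfrak S_{2r}$. (b) For every $\sigma$ there is a finite $\ell_\sigma$ such that $\mathrm{Av}(\sigma)\subset\mathfrak S_{\ell_\sigma}$.*

**Proof** Grid lines have zero mass, and a monotone curve meets the interiors of at most $2m-1$ cells of an $m\times m$ grid. This gives (a).

For (b), mark the cells of positive mass. If $k$ marked cells in distinct rows and columns formed $\sigma$, then $k$ draws would form $\sigma$ with positive probability. Marcus and Tardos (2004) proved that an $m\times m$ zero-one matrix with no $k$ ones in this arrangement has at most $\ell_\sigma m$ ones, with $\ell_\sigma$ independent of $m$. ∎

Part (a) covers the lines, polynomials, sinusoids, circles and crosses commonly used in equitability studies.

### 2.3 Two Natural Estimators

One estimator for $\mathrm{Av}(\sigma)$ is the largest fraction of the sample that avoids $\sigma$. Either increasing or decreasing sequences avoid $\sigma$, so under pure noise this fraction has mean at least $(2-o(1))/\sqrt n$. It therefore misses the oracle at first order.

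The kernel estimator of Ding et al. (2017) is further away, as the next lemma shows. Its proof is in Appendix A.

**Lemma 2** *Let $\hat c$ be the kernel density estimator computed from the $(U_i,V_i)$, with kernel $\frac14 1_{[-1,1]^2}$ and any nonrandom bandwidth $h\le1/4$. For large $n$, the estimator $\frac12\int_{[0,1]^2}|\hat c-1|$ of RCD has mean absolute error at least $cn^{-1/4}$ at one of the copulas $\Pi$ and $\Delta$. Here $c>0$ is an absolute constant.*

## 3. Statistical Estimation Errors

### 3.1 A Lower Bound for All Estimators

Let $L$ be a power of two. Divide the unit square into $L^2$ equal squares, which form generation zero. Split each square into four. By an independent fair coin, keep either its two diagonal quarters or its two antidiagonal quarters. Repeat this in every kept square.

To sample from the resulting random measure $S$, choose an initial square uniformly and then descend through kept quarters, choosing each of the two with probability $1/2$. Each split preserves both margins, so $S$ is a copula. Generation $j$ has $L^22^j$ squares of side $(L2^j)^{-1}$, so $S\in\mathfrak S_L$.

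**Theorem 3** *Let $n\ge2$, $H=\lceil\log_2n\rceil$, $L^2\le H$ and $0<\eta\le1/4$. Put $q=\eta L/\sqrt{nH}$. Then*
$$\mathrm{TV}\big(\Pi^{\otimes n},\ E_S\,C_{q,S}^{\otimes n}\big)\le \frac{2\eta^2L}{\sqrt H}.$$

The proof is in Appendix B.

A permutation is *separable* if it can be built from single points by repeatedly placing two smaller permutations diagonally or antidiagonally. Equivalently, it contains neither 2413 nor 3142 (Bose et al., 1998). When $L=1$, every finite sample from $S$ is almost surely separable. Indeed, the last kept square containing the whole sample divides it in one of these two ways, and the same argument applies to each part. Hence $S\in\mathrm{Av}(\sigma)$ for every nonseparable $\sigma$.

**Corollary 4** *There are absolute constants $c_1>0$ and $n_0$ such that, for $n\ge n_0$, $1\le\ell\le\sqrt{\log n}$ and every estimator $T$,*
$$\sup_{p,\ S\in\mathfrak S_\ell}E|T-\bar\xi|\ \ge\ \sup_{p,\ S\in\mathfrak S_\ell}\Big\{E|T-p|-\sqrt{\tfrac{p(1-p)}n}\Big\}\ \ge\ \frac{c_1\ell}{\sqrt{n\log n}}.$$
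*With $\ell=1$, the same bounds hold over $\mathrm{Av}(\sigma)$ for every nonseparable $\sigma$.*

**Proof** The first inequality follows from $E|\bar\xi-p|\le\sqrt{p(1-p)/n}$.

For the second, take $\eta=1/4$ and a power of two $L\in(\ell/2,\ell]$. The distance in Theorem 3 is then at most $1/8$. Since $|T|+|T-q|\ge q$, the risk at $p=0$ and the average risk at $p=q$ sum to at least $7q/8$. For large $n$ we have $\sqrt{q/n}\le q/8$, so the middle supremum is at least $3q/8$. ∎

### 3.2 A Rank Estimator That Attains the Bound

The estimator finds a region of small area that contains almost all of the signal, and then counts fresh observations in that region. Set
$$J=\lceil\log_4n\rceil,\quad m=2^J,\quad D=\lfloor J/5\rfloor,\quad g=2^{J-D},\quad r=\Big\lfloor\frac n{4m}\Big\rfloor,\quad t=\frac1{4\sqrt D}.$$
For the finitely many $n$ with $D=0$ or $r=0$, put $\hat p=0$. Otherwise, split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Use one for training and the other for evaluation.

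**Step 1: the grid.** Take the first $rm-1$ training observations. Cut each axis at their order statistics of ranks $r,2r,\dots,(m-1)r$. We call the $m^2$ cells *leaves*. A *node of height $i$* is a dyadically aligned array of $2^i\times2^i$ leaves. For $i\ge1$ it has four children. The $g^2$ nodes of height $D$ are called *blocks*.

**Step 2: the scores.** Draw $N\sim\mathrm{Poisson}(n/8)$ and take the next $N$ training observations, or all remaining ones if there are fewer. Let $N_Q$ be the number of these in leaf $Q$. For $b\in\mathbb R$, define
$$Z_Q(b)=\begin{cases}(1+t)^{N_Q}e^{-tb}, & Q\text{ a leaf},\\[4pt] \displaystyle\prod_{Q'\text{ child of }Q}\frac{1+Z_{Q'}(b)}2, & \text{otherwise}.\end{cases} \tag{2}$$
For a block $B$, the function $Z_B(b)$ decreases strictly and continuously from $\infty$ to a limit below one. The *score* of $B$ is the solution of $Z_B(b)=n^3$. Let $A$ be the union of the $\lfloor g^{3/2}\rfloor$ blocks with the highest scores, with ties broken in a fixed order.

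**Step 3: the count.** Number the evaluation observations $1,\dots,n'$ and put $Y_{n'+1}=Y_1$. Define
$$\hat P=\frac1{n'}\sum_i1_A(X_i,Y_i),\qquad \hat\alpha=\min\Big\{\frac12,\ \frac1{n'}\sum_i1_A(X_i,Y_{i+1})\Big\}.$$
Let $\tilde p$ be $(\hat P-\hat\alpha)/(1-\hat\alpha)$, truncated to $[0,1]$.

Finally, exchange the roles of the halves. Let $\hat p$ be the average of the two values of $\tilde p$, weighted by the sizes of the evaluation halves. Every step depends on the data only through ranks.

**Theorem 5** *There is an absolute constant $c_2$ such that, for all $n\ge2$ and $1\le\ell\le n^{1/6}$,*
$$\sup_{p\in[0,1],\ S\in\mathfrak S_\ell}E|\hat p-\bar\xi|\le\frac{c_2\,\ell}{\sqrt{n\log n}}.$$

The proof is in Appendix C. By Jensen's inequality, the bound is preserved if $\hat p$ is averaged over the Poisson draws, so randomization is not essential.

Theorem 5, Corollary 4 and Lemma 1 give, for large $n$,
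$$\mathcal E_n(\mathfrak S_\ell)\asymp\frac{\ell}{\sqrt{n\log n}}\quad(1\le\ell\le\sqrt{\log n}),\qquad \mathcal E_n(\mathrm{Av}(\sigma))\asymp\frac1{\sqrt{n\log n}}\quad(\sigma\text{ nonseparable}).$$
The constants in the first relation are absolute. The upper constant in the second depends on $\sigma$.

The logarithm has a simple explanation. Doubling the side of a cell doubles both a one-dimensional signal and the standard deviation of the noise count, so coarser counting gains nothing. The products in (2), however, turn a weak response $x$ into about $x+cx^2$ at each scale. Over order $\log n$ scales, a response of order $1/\log n$ becomes large. The initial response is $t$ times the signal per leaf, and $t$ has order $(\log n)^{-1/2}$ to keep the noise under control. The signal per leaf therefore needs to be of order $(\log n)^{-1/2}$.

**Computational complexity.** Sorting and assigning observations to leaves costs $O(n\log n)$. One evaluation of (2) in every block takes $O(n)$ arithmetic operations, and the scores can be located by bisection.

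## 4. Consequences for Equitability and Feature Ranking

### 4.1 The Boundary of First-Order Equitability

**Theorem 6** *Let $\ell_n\ge1$ and $p\in[0,1)$. Estimators that are first-order equitable at $p$ over $\mathfrak S_{\ell_n}$ exist if and only if $\ell_n=o(\sqrt{\log n})$. In that case $\hat p$ is one of them, with limit law $N(0,p(1-p))$.*

**Proof** If $\ell_n=o(\sqrt{\log n})$, Theorem 5 gives $\sqrt n\,E|\hat p-\bar\xi|\to0$ uniformly. The limit law of $\hat p$ is then that of the binomial proportion $\bar\xi$, which is a point mass when $p=0$.

Now suppose that $\ell_n\neq o(\sqrt{\log n})$ and that $T_n$ has a limit law $G$ as in Definition 1. Along a subsequence we can choose powers of two $L\le\min(\ell_n-1,\sqrt H)$ with $L/\sqrt H\to\epsilon\in(0,1]$.

Fix $\eta\in(0,1/4]$. In both experiments of Theorem 3, replace each observation independently, with probability $p$, by a fresh draw from $\Delta$. This cannot increase their distance. The first experiment becomes a sample from $C_{p,\Delta}$. The second becomes a mixture of samples from $C_{p',S'}$, where
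$$p'=p+(1-p)q,\qquad S'=\frac{p\Delta+(1-p)qS}{p'}\in\mathfrak S_{L+1}\subset\mathfrak S_{\ell_n}.$$
Moreover, $\sqrt n\,(p'-p)\to s:=(1-p)\eta\epsilon$.

Convergence along every sequence of signals implies uniform convergence for each bounded continuous test function, so it passes to mixtures. Hence $\sqrt n\,(T_n-p)$ converges to $G$ in the first experiment and to its translate $G_s$ in the second. Total variation is lower semicontinuous under weak convergence, so
$$\mathrm{TV}(G,G_s)\le2\eta^2\epsilon=\frac{2s^2}{(1-p)^2\epsilon}.$$
As $\eta$ is arbitrary, this holds for all small $s>0$. Then $\mathrm{TV}(G,G_1)\le k\,\mathrm{TV}(G,G_{1/k})\to0$ as $k\to\infty$. No probability law equals its translate by one, so we have a contradiction. ∎

Outside this range, therefore, accepting a larger variance or a non-normal limit does not restore first-order equitability.

### 4.2 Ranking with Unequal Sample Sizes

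A main aim of Ding et al. (2017) was a ranking that favors neither a type of relationship nor a better sampled feature. The next corollary gives this guarantee at the scale of the sampling error.

**Corollary 7** *Fix $\ell$. Suppose two features are observed with the response in independent samples of sizes $n_1$ and $n_2$, with copulas $C_{p_1,S_1}$ and $C_{p_2,S_2}$. As $\min(n_1,n_2)\to\infty$,*
$$P(\hat p_1>\hat p_2)=\Phi\Big(\frac{p_1-p_2}{\tau}\Big)+o(1),\qquad \tau^2=\frac{p_1(1-p_1)}{n_1}+\frac{p_2(1-p_2)}{n_2},$$
*where $\Phi$ is the standard normal distribution function. The convergence is uniform over $S_1,S_2\in\mathfrak S_\ell$, over the ratio $n_1/n_2$, and over $p_1,p_2$ in a compact subset of $(0,1)$.*

**Proof** By Theorem 5, $E|\hat p_i-\bar\xi_i|=o(n_i^{-1/2})=o(\tau)$ uniformly. Apply the Berry–Esseen theorem to $\bar\xi_1-\bar\xi_2$. ∎

In particular, each of two equally strong features is ranked first with probability tending to $1/2$.

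## 5. Conclusions and Discussions

For bivariate signals of bounded length in model (1), robust equitability extends from the value of RCD to the limit law of a rank estimator. Not knowing the relationship costs exactly order $\ell/\sqrt{n\log n}$ for $\ell\le\sqrt{\log n}$. At the end of that range the cost is as large as the sampling error, and first-order equitability becomes impossible.

The results have four limitations.

- They assume the exact mixture (1), and do not improve the bounds of Ding et al. (2017) for copulas with densities.
- The least favorable signals are fractal. Smaller classes, such as a fixed number of monotone curves or $\mathrm{Av}(\sigma)$ with $\sigma$ separable, may allow a faster approach to the oracle.
- We have not determined the exact order of $\mathcal E_n(\mathfrak S_\ell)$ when $\ell$ grows faster than $\sqrt{\log n}$.
- The constants in our upper bound are very large, and we make no claim about performance at practical sample sizes.

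## Appendix A. Proof of Lemma 2

Suppose first that $h\le n^{-1/4}$, and sample from $\Pi$. For $z\in[1/4,3/4]^2$, the count $4nh^2\hat c(z)$ is binomial with mean $4nh^2$ and variance $v\in[3nh^2,4nh^2]$. Its fourth central moment is at most $3v^2+v$. By Hölder's inequality, its mean absolute deviation is at least $v/\sqrt{3v+1}$. Thus
$$E|\hat c(z)-1|\ge\tfrac34(12\sqrt n+1)^{-1/2}.$$
Integrating over $z$ gives the claim, since $\mathrm{RCD}(\Pi)=0$.

Suppose next that $h>n^{-1/4}$, and sample from $\Delta$, whose RCD is one. All integrals below are over the unit square. Since $\int\hat c\le1$,
$$1-\tfrac12\int|\hat c-1|\ge\int\min(1,\hat c).$$
The strip $|u-v|\le h$ has area at least $h$. At each of its points the kernel count is binomial with mean at least $nh$. For large $n$, the count is at least $nh/2\ge2nh^2$ with probability at least $1/2$, and then $\hat c\ge1/2$. The mean absolute error is therefore at least $h/4$. ∎

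## Appendix B. Proof of Theorem 3

Put $\theta=nq^2/L^2=\eta^2/H$. Let $s$ be the density equal to $2^H$ on the $L^22^H$ kept squares of generation $H$, and zero elsewhere.

We first replace $S$ by $s$. Under either measure, a signal point begins by choosing one of these squares uniformly. If all signal points choose different squares, then averaging over the later coins makes them independent and uniform in their squares, as they are under $s$. The two mixtures can therefore be coupled to agree except with probability at most
$$\binom n2\frac{q^2}{L^22^H}\le\frac\theta2. \tag{3}$$

Let $\chi^2$ be the chi-square divergence, from $\Pi^{\otimes n}$, of the mixture based on $s$. If $s'$ is an independent copy of $s$, then
$$1+\chi^2=E\Big[1+q^2\Big(\int ss'-1\Big)\Big]^n\le E\exp\{\theta(W-L^2)\}.$$
Here $W=L^2\int ss'$ is the number of generation-$H$ squares kept by both copies.

A common square has two common children if its two coins agree, and none otherwise. Thus $W$ is the sum of the generation-$H$ sizes of $L^2$ independent critical branching processes. Let $u_j$ be the log moment generating function, at $\theta$, of generation $j$ of one such process. Then $u_0=\theta$ and
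$$u_{j+1}=\log\frac{1+e^{2u_j}}2=u_j+\log\cosh u_j\le u_j+\frac{u_j^2}2.$$
Since $\theta H\le1/16$, induction gives $u_j\le\theta+2j\theta^2\le2\theta$ for $j\le H$. Consequently
$$\chi^2\le\exp(2L^2H\theta^2)-1=\exp(2\eta^4L^2/H)-1\le4\eta^4L^2/H.$$
Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and adding (3), the distance is at most $\eta^2L/\sqrt H+\eta^2/(2H)\le2\eta^2L/\sqrt H$. ∎

## Appendix C. Proof of Theorem 5

### C.1 The Response of One Block

Fix a block $B$. Declare each node strictly below $B$ *open* with probability $1/2$, independently. A leaf *survives* if it and all its ancestors strictly below $B$ are open. By induction on height, (2) gives
$$Z_B(b)=E_{\rm open}\prod_{Q\text{ surviving}}(1+t)^{N_Q}e^{-tb}. \tag{4}$$
Hence adding one point multiplies $Z_B(b)$ by a factor between $1$ and $1+t$. Also, if the leaf counts are independent Poisson variables of mean $b$, then every $Z_Q(b)$ has mean one.

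**Lemma 8** *Let $D\ge1$, $t=1/(4\sqrt D)$ and $0\le b\le1$. Suppose the leaves of $B$ contain independent $\mathrm{Poisson}(b)$ numbers of noise points, together with a fixed configuration of $k$ signal points. Suppose the signal points occupy at most $\mu_i$ nodes of height $i$, where the $\mu_i$ are positive integers. Put*
$$a=2^D+\frac1D\sum_{i=0}^{D-1}2^i\mu_i.$$
*If $k\ge900\,a/\sqrt D$, then $E[1/Z_B(b)]\le2\exp\{-(9/8)^{D/4}\}$.*

**Proof** We control the noise, reduce to a deterministic recursion, and then show that the recursion grows.

*The noise.* Let $Z_Q^0$ be $Z_Q(b)$ computed from the noise alone, and let $v_i$ be its variance at height $i$. Then $v_0=e^{bt^2}-1\le2t^2$. While $v_i\le1$,
$$v_{i+1}=(1+v_i/4)^4-1\le v_i+v_i^2.$$
Since $16Dt^2=1$, induction gives $v_i\le2t^2+16it^4\le3t^2$ for $i\le D$. The identity
$$\frac2{1+z}=1-\frac{z-1}2+\frac{(z-1)^2}{2(1+z)}$$
and a direct Poisson calculation now give
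$$E\frac2{1+Z_Q^0}\le e^{3t^2/2}\ \text{ for every node},\qquad E\frac1{Z_Q^0}=e^{bt^2/(1+t)}\le e^{t^2}\ \text{ for every leaf}. \tag{5}$$

*The reduction.* For a subset $F$ of the signal points, let $\mathcal T_F$ be the set of nodes strictly below $B$ that contain a point of $F$. Let $\partial\mathcal T_F$ consist of the children of nodes of $\mathcal T_F\cup\{B\}$ that are not in $\mathcal T_F$. The signal contributes to (4) the factor
$$(1+t)^{\#\{\text{signal points in surviving leaves}\}}=\sum_Ft^{|F|}\,1\{\text{all of }\mathcal T_F\text{ is open}\}.$$
Therefore
$$Z_B(b)=\sum_Ft^{|F|}2^{-|\mathcal T_F|}R_F,\qquad R_F=\prod_{\text{leaves }Q\in\mathcal T_F}Z_Q^0\prod_{Q\in\partial\mathcal T_F}\frac{1+Z_Q^0}2.$$
The factors of $R_F$ depend on disjoint sets of leaves, so they are independent. Each node of $\mathcal T_F\cup\{B\}$ accounts for either one leaf factor or at most four boundary factors. By (5),
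$$E[1/R_F]\le\exp\{6t^2(|\mathcal T_F|+1)\}.$$

For positive random variables $W_F$ and positive numbers $y_F$, the Cauchy–Schwarz inequality gives $(\sum y_F)^2\le(\sum W_F)(\sum y_F^2/W_F)$. So if $E[1/W_F]\le1/y_F$ for every $F$, then $E[1/\sum W_F]\le1/\sum y_F$. With $w=\frac12e^{-6t^2}$, this yields
$$E\frac1{Z_B(b)}\le\frac{e^{6t^2}}{\sum_Ft^{|F|}w^{|\mathcal T_F|}}. \tag{6}$$

The denominator is the mean of the signal factor when nodes are open with probability $w$. It therefore equals $e^{h_B}$, where $h_Q=k_Q\log(1+t)$ at a leaf with $k_Q$ signal points, and at other nodes
$$h_Q=\sum_{Q'\text{ child of }Q}\phi(h_{Q'}),\qquad \phi(h)=\log(1-w+we^h).$$
Since $e^{6t^2}<2$, it remains to prove $h_B\ge(9/8)^{D/4}$.

*The growth.* The function $\phi$ is convex and $\phi(0)=0$. For $h\ge0$, since $w\le1/2$,
$$\phi'(h)=\frac w{1-(1-w)(1-e^{-h})}\ge w\Big(1+\frac{\min(h,1)}4\Big).$$
Integrating gives $\phi(h)\ge wh\,(1+\min(h,1)/8)$.

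Let $\Lambda_i$ be the sum of $h_Q$ over the nodes of height $i$. At most $\mu_i$ of its terms are nonzero, so Jensen's inequality gives
$$\Lambda_{i+1}\ge\mu_i\,\phi(\Lambda_i/\mu_i)\ge w\Lambda_i\Big(1+\frac{\min(\Lambda_i/\mu_i,1)}8\Big). \tag{7}$$
Put $x_i=w^{-i}\Lambda_i/(3a)$. This sequence is nondecreasing by (7). Because $(2w)^i\ge e^{-3/8}>2/3$ for $i\le D$,
$$\Lambda_i\ge2a\,2^{-i}x_i. \tag{8}$$

Call a height $i<D$ *good* if $2^i\mu_i\le2a$. By the definition of $a$, at least $D/2$ heights are good. At a good height, (7) and (8) give
$$x_{i+1}\ge x_i\Big(1+\frac{\min(x_i,1)}8\Big).$$
When $x_i\le1$, this implies $1/x_{i+1}\le1/x_i-1/9$.

The assumption on $k$ gives $x_0\ge kt/(6a)>36/D$. As $1/x_i$ stays positive, the sequence must exceed one after at most $\lceil D/4\rceil$ good heights. At least $D/4-1$ good heights remain, and each multiplies the sequence by at least $9/8$. Finally, (8) and $a\ge2^D$ give
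$$h_B=\Lambda_D\ge2x_D\ge2(9/8)^{D/4-1}\ge(9/8)^{D/4}.\qquad∎$$

### C.2 The Selected Region

The estimator uses only ranks, so we may assume uniform margins. Its error is at most one, so we may also assume that $n$ exceeds a large absolute constant. All implied constants below are absolute. We have
$$\sqrt n\le m<2\sqrt n,\qquad 4^D\le(4n)^{1/5},\qquad g\ge n^{2/5},\qquad D\asymp\log n.$$

At least $n/4$ training observations remain after Step 1, and $P(N>n/4)$ is exponentially small in $n$. At this cost we may analyze Step 2 as if the supply of independent training observations were unlimited. Given the grid, the signal and noise points in Step 2 then form independent Poisson processes, with intensities $\nu pS$ and $\nu(1-p)\Pi$, where $\nu=n/8$.

**The grid.** Put $\delta=n^{-1/5}$. Each grid spacing has the law of the $r$th smallest of $rm-1$ uniform variables. Since $r\delta^2\asymp n^{1/10}$, binomial Chernoff bounds show that all $2m$ spacings lie in $[(1-\delta)/m,(1+\delta)/m]$ with probability $1-O(n^{-2})$. Condition on such a grid. Then
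$$\alpha:=\Pi(A)\le(1+\delta)^2g^{-1/2}\le4n^{-1/5}. \tag{9}$$

A dyadic square of side $2^{i-J}$ overlaps at most nine nodes of height $i$ in positive area. Hence at most $9\ell2^{J-i}$ nodes of height $i$ have positive $S$-mass.

Call a block *occupied* if $S(B)>0$. For large $n$, the assumption $\ell\le n^{1/6}$ implies that there are at most $9\ell g\le\lfloor g^{3/2}\rfloor$ occupied blocks. For each of them, let $\mu_i(B)$ count its nodes of height $i$ with positive $S$-mass. Define $a_B$ from these counts as in Lemma 8, and put $\kappa_B=900a_B/\sqrt D\ge1$. Summing over occupied blocks gives
$$\sum_Ba_B\le9\ell g2^D+\frac1D\sum_{i<D}2^i\cdot9\ell2^{J-i}=18\ell m. \tag{10}$$

Set $b=\nu(1-p)(1-\delta)^2/m^2\le1/8$. The mean noise count of each leaf lies in $[b,b+\delta]$. We may thus write that count as a $\mathrm{Poisson}(b)$ variable plus an independent Poisson surplus of mean at most $\delta$.

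**Unoccupied blocks.** Each surplus point multiplies $Z_B(b)$ by at most $1+t$. An unoccupied block therefore satisfies
$$E\,Z_B(b)\le\exp(t\delta4^D)\le e.$$
There are at most $4n$ blocks. By Markov's inequality, with probability $1-O(n^{-2})$ every unoccupied block has $Z_B(b)<n^3$, and hence a score below $b$.

**Occupied blocks.** Let $k_B$ be the number of signal points of Step 2 in $B$. Call $B$ *rich* if $k_B\ge\kappa_B$. Condition on the signal points. Deleting the surplus can only decrease $Z_B(b)$, so Lemma 8 gives, for each rich block,
$$P\{Z_B(b)\le n^3\}\le2n^3\exp\{-(9/8)^{D/4}\}.$$
For large $n$, the quantity $(9/8)^{D/4}$ is at least a fixed positive power of $n$. Thus, with probability $1-O(n^{-2})$, every rich block has a score above $b$.

**The missed signal.** On these two events, all blocks with a score above $b$ are occupied. There are at most $\lfloor g^{3/2}\rfloor$ of them, so all are selected. In particular, $A$ contains every rich block. With $\lambda_B=\nu pS(B)$, it follows that
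$$\nu pS(A^c)\le\sum_{B\text{ occupied}}\lambda_B\,1\{k_B<\kappa_B\}.$$
Since $k_B$ is Poisson with mean $\lambda_B$,
$$\lambda_BP(k_B<\kappa_B)=E\big[k_B1\{k_B<\kappa_B+1\}\big]\le2\kappa_B.$$
Together with (10), this gives
$$E[pS(A^c)]=O\Big(\frac{\ell m}{n\sqrt D}\Big)+O(n^{-2})=O\Big(\frac\ell{\sqrt{n\log n}}\Big). \tag{11}$$

### C.3 The Final Count

Condition on the training stage, with a grid as above. Let $\bar\xi'$ be the proportion of signal in the evaluation half. Direct expansion gives
$$\hat P-\hat\alpha-(1-\hat\alpha)\bar\xi'=-\frac1{n'}\sum_i\xi_i1_{A^c}(U_i,V_i)+\frac1{n'}\sum_i(1-\xi_i)\big(1_A(U_i,V_i)-\alpha\big)+(1-\bar\xi')(\alpha-\hat\alpha).$$
The first term has expected absolute value $pS(A^c)$. The second has mean zero and variance at most $\alpha/n'$.

For the third, each pair $(U_i,V_{i+1})$ has law $\Pi$, and it shares an observation with only two of the other pairs. The average that defines $\hat\alpha$ therefore has mean $\alpha$ and variance at most $3\alpha/n'$. Capping it at $1/2$ cannot increase its error, because $\alpha\le1/2$ for large $n$.

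Since $1-\hat\alpha\ge1/2$, and truncation to $[0,1]$ cannot increase the distance to $\bar\xi'$,
$$E\big[\,|\tilde p-\bar\xi'|\ \big|\ \text{training}\big]\le2pS(A^c)+6\sqrt{\alpha/n'}.$$
Now use (9) and (11), and add the probabilities of the excluded events:
$$E|\tilde p-\bar\xi'|=O\Big(\frac\ell{\sqrt{n\log n}}+n^{-3/5}\Big)=O\Big(\frac\ell{\sqrt{n\log n}}\Big).$$
The same bound holds with the halves exchanged. The weighted average of the two values of $\bar\xi'$ is $\bar\xi$, so the theorem follows from the triangle inequality. ∎
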